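\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\pos}[1]{\left(#1\right)_{+}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{From Opposite Bets to Exponential Wealth:\\
A Short Proof of the Blackwell--Betting Rate Transfer}
\author{Claude}
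\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao's rate-transfer theorem says that a betting test built on
support-function residuals has rejected by time $T$ whenever the average
observation lies at distance at least
\[
  \frac{a_T}{T}+2B\sqrt{\frac{\log(1/\alpha)+\ell_T}{T}}
\]
from a convex target.  Here $B$ bounds the residuals, and $a_T$ and $\ell_T$
bound the regrets of the direction learner and the bettor.  We give a simpler
proof, with the same constants, by comparing a constant bet with its opposite.
A difference of squares bounds the product of their wealths from below, and the
AM--GM inequality bounds the wealth of the losing bet from above.  Dividing
shows that the winning bet grows exponentially.  The argument needs no
second-order estimate of the logarithm, no empirical second moment, and no
optimization over bets.  The same inequality proves Zhao's theorem on
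controlled experiments, where it also replaces the martingale strong law.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A betting test rejects when a gambler, facing odds that are unfavorable or fair
under the null, multiplies the initial capital by $1/\alpha$
\citep{ville1939}.  \citet{shekhar2024} build such tests from two online
learners, one for the payoff and one for the stake.  \citet{zhao2026} takes the
payoff to be the support-function residual that \citet{shimkin2016} used to
derive Blackwell approachability \citep{blackwell1956} from online convex
optimization (OCO).  The main result, Theorem~5.1 of \citep{zhao2026}, converts
the regrets of the two learners into an explicit rejection radius.
Theorem~5.3 there treats experiments chosen by a controller.

The geometry in these results is the dual formula for distance to a convex set.
The remaining work is scalar: one must show that outcomes in $[-1,1]$ with
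average $\bar v_T>0$ allow some constant bet in $[0,1/2]$ to reach wealth
$\exp(T\bar v_T^2/4)$.  The original proof bounds the logarithm below by a
quadratic, maximizes that quadratic subject to the cap on the bet, and checks
three cases.  We keep the wealth in product form and multiply it by the wealth
of the opposite bet.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
  \item We bound the wealth of a constant bet by dividing two one-line
        inequalities (Proposition~\ref{prop:opposite}).
  \item We deduce the full rate-transfer theorem from that bound
        (Theorem~\ref{thm:transfer}).
  \item We use the same bound for both the null and the alternative in the
        controlled game (Theorem~\ref{thm:controlled}), so that Ville's
        inequality is the only probabilistic theorem needed.
\end{enumerate}

The theorems are Zhao's, and our contribution is to their proof.  No result of
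\citep{zhao2026} is assumed.  Section~\ref{sec:related} credits the ideas we
borrow and compares the available arguments.

\section{The Online Protocol}
\label{sec:protocol}

This section fixes the setting of \citep{zhao2026} and recalls two classical
facts, \eqref{eq:duality} and \eqref{eq:ville}.  The original proof quotes both
of them; Appendix~\ref{app:aux} includes their proofs.

\subsection{Residuals, wealth, and regret}

Let $S$ be a nonempty compact convex subset of a separable real Hilbert space
with closed unit ball $\mathbb B$, and put $h_S(w)=\max_{s\in S}\ip{w}{s}$.
Fix $B>0$, $\alpha\in(0,1)$, and a filtration $(\cF_t)_{t\geq0}$.  In round
$t$, a direction $w_t\in\mathbb B$ and a bet $\lambda_t\in[0,1/2]$ are chosen,
both $\cF_{t-1}$-measurable.  An $\cF_t$-measurable vector $r_t$ is then
observed.  Write
\[
  q_t(w)=\ip{w}{r_t}-h_S(w),\qquad v_t=q_t(w_t)/B.
\]
Our standing assumption is $|v_t|\leq1$, which is implied by the assumption
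$\sup_{w\in\mathbb B}|q_t(w)|\leq B$ of \citep{zhao2026}.  Bars denote averages
over rounds $1,\ldots,T$, and $D_T=\dist(\bar r_T,S)$.  The bettor's wealth,
the wealth of a constant bet $\lambda$, and the rejection time are
\[
  K_T=\prod_{t=1}^T(1+\lambda_tv_t),\qquad
  W_T(\lambda)=\prod_{t=1}^T(1+\lambda v_t),\qquad
  \tau_\alpha=\inf\{T\geq1:K_T\geq1/\alpha\}.
\]
The OCO regret is
$\Reg_T=\sup_{w\in\mathbb B}\sum_{t\leq T}q_t(w)-\sum_{t\leq T}q_t(w_t)$.  The
bettor has log-wealth regret $L_T$ if, on the realized path,
\begin{equation}
  \log K_T\geq\log W_T(\lambda)-L_T
  \quad\text{for all }\lambda\in[0,1/2].
  \label{eq:bet-regret}
\end{equation}

The dual formula for distance is
\begin{equation}
  \dist(r,S)=\max_{w\in\mathbb B}\{\ip{w}{r}-h_S(w)\}.
  \label{eq:duality}
\end{equation}
Since $\sum_{t\leq T}q_t(w)=T\{\ip{w}{\bar r_T}-h_S(w)\}$, the supremum in the
definition of $\Reg_T$ equals $TD_T$.  That definition therefore reads
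\begin{equation}
  B\bar v_T=D_T-\Reg_T/T,
  \label{eq:identity}
\end{equation}
which is Zhao's residual--regret identity.

\subsection{Passive and controlled nulls}

The \emph{passive null} states that $\E[r_t\mid\cF_{t-1}]\in S$ almost surely
for all $t$.

In the controlled game, an experiment $x$ run under a law $P$ yields a payoff
with mean $m_P(x)$.  Given a null class $\mathcal P_0$, the controller sees
$w_t$ and picks a predictable $x_t$ such that
$\ip{w_t}{m_P(x_t)}\leq h_S(w_t)$ for all $P\in\mathcal P_0$.  As in
\citep{zhao2026}, such a choice is assumed to exist.  The \emph{controlled
null} states that, given the past, $r_t$ is the payoff of $x_t$ under a law
$P_t\in\mathcal P_0$, which Nature may choose adaptively.

Because $w_t$ is predictable, either null gives $\E[v_t\mid\cF_{t-1}]\leq0$.
This is all we use, and ``under the null'' will cover both cases.  Each factor
$1+\lambda_tv_t$ then lies in $[1/2,3/2]$ and has conditional mean at most one.
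Hence $(K_T)$ is a nonnegative supermartingale starting at one, and so is
$(W_T(\lambda))$ for each fixed $\lambda\in[0,1/2]$.  Any such process $(M_T)$
obeys Ville's inequality,
\begin{equation}
  \Pp(M_T\geq c\text{ for some }T)\leq1/c,\qquad c>0.
  \label{eq:ville}
\end{equation}

\section{From Opposite Bets to a Wealth Bound}
\label{sec:bridge}

When the average outcome is positive, the bet $-\lambda$ loses money.  The
product of the wealths of $\lambda$ and $-\lambda$ cannot shrink quickly, so a
large enough loss for one forces a gain for the other.  The negative bet
appears only in the analysis and is never played.

\begin{proposition}[Opposite-bet inequality]
\label{prop:opposite}
If $v_1,\ldots,v_T\in[-1,1]$ and $0\leq\lambda\leq\frac12\pos{\bar v_T}$, then
\[
  W_T(\lambda)\geq(1-\lambda^2)^{-T}\geq e^{T\lambda^2}.
\]
\end{proposition}

\begin{proof}
The hypothesis gives $\lambda\bar v_T\geq2\lambda^2$ and $\lambda\leq1/2$, so
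all factors $1\pm\lambda v_t$ are positive.  A difference of squares and the
AM--GM inequality give, respectively,
\begin{align*}
  W_T(\lambda)\,W_T(-\lambda)
    &=\prod_{t=1}^T(1-\lambda^2v_t^2)\geq(1-\lambda^2)^T,\\
  W_T(-\lambda)
    &\leq(1-\lambda\bar v_T)^T\leq(1-2\lambda^2)^T\leq(1-\lambda^2)^{2T}.
\end{align*}
Divide the first line by the second, and use $1-\lambda^2\leq e^{-\lambda^2}$.
\end{proof}

\begin{theorem}[Gap monitor; Theorem~3.2 of \citep{zhao2026}]
\label{thm:monitor}
Under the null, $(K_T)$ is a nonnegative supermartingale and
$\Pp(\tau_\alpha<\infty)\leq\alpha$.  On every path satisfying
\eqref{eq:bet-regret}, whatever the law of the data,
\begin{equation}
  \log K_T\geq\frac{T}{4B^2}\pos{D_T-\frac{\Reg_T}{T}}^2-L_T.
  \label{eq:wealth}
\end{equation}
\end{theorem}

\begin{proof}
The supermartingale property was checked in Section~\ref{sec:protocol}, and
\eqref{eq:ville} with $c=1/\alpha$ gives the level.  For
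$\lambda=\frac12\pos{\bar v_T}\in[0,1/2]$, inequality \eqref{eq:bet-regret} and
Proposition~\ref{prop:opposite} give $\log K_T\geq T\lambda^2-L_T$.  By
\eqref{eq:identity}, this is \eqref{eq:wealth}.
\end{proof}

Both learners are arbitrary here.  Zhao's statement also quotes the known bound
$L_T=O(\log T)$ for the Online Newton Step \citep{hazan2007,cutkosky2018}.  It
is one way to satisfy \eqref{eq:bet-regret}, and none of our proofs uses it.

\section{Blackwell--Betting Consequences}
\label{sec:consequences}

We first place Proposition~\ref{prop:opposite} among earlier wealth bounds, and
then derive the rate transfer and the controlled theorem.

\subsection{Three related lines of work}
\label{sec:related}

The first and closest line rests on the estimate $\log(1+x)\geq x-x^2$ for
$x\geq-1/2$.  \citet[Chapter~3]{shafer2001} use it to prove the strong law for
bounded outcomes from the boundedness of countably many constant-bet wealths;
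see also \citep[Section~4]{vovk2005}.  Our proof of
Theorem~\ref{thm:controlled}(ii) follows their scheme, with
Proposition~\ref{prop:opposite} in place of the logarithmic estimate.
\citet{kumon2005} apply the estimate to a strategy that bets a fraction
$c\leq1/2$ of the running average, and our comparator $\frac12\pos{\bar v_T}$
is a hindsight version of their one-sided bet.  \citet{cutkosky2018} apply it
to a comparator tuned to the empirical second moment.  Their bound drives the
tests of \citet{shekhar2024}, and Appendix~A.1 of \citep{zhao2026} is a variant
of their calculation.

The second line uses convexity to replace each outcome by the endpoints of its
range, as in \citet{hoeffding1963} and the coin-betting analysis of
\citet{orabona2016}.  This can give better constants, but it leaves an
entropy-type function to be estimated.  Hoeffding's paper also uses AM--GM to
bound a product of affine factors by a power of their mean, which is the step
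we apply to the losing bet.

The third line runs opposite bets side by side to obtain two-sided guarantees,
as in \citep{shafer2001} and the hedged capital process of
\citet{waudby2024}.  We use one of the two wealths to bound the other from
below.  We know of no earlier appearance of this derivation, although one so
elementary may well have been noticed before.

Table~\ref{tab:comparison} records what is removed from the original proof.
Its case analysis could also be avoided by inserting
$\lambda=\frac12\pos{\bar v_T}$ directly into the logarithmic estimate.  That
shortcut still depends on the estimate, which fails near $x=-1$ and needs its
own derivative or series check on the range used.  The opposite-bet argument
dispenses with it, and reaches the slightly stronger bound
$(1-\lambda^2)^{-T}$ by algebra alone.

\begin{table}[ht]
  \centering
  \small
  \caption{Ingredients of the two proofs.  Both also use \eqref{eq:duality}
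  and \eqref{eq:ville}.}
  \label{tab:comparison}
  \smallskip
  \begin{tabularx}{\linewidth}{@{}YYY@{}}
    \toprule
    Step & Proof in \citep{zhao2026} & Present proof\\
    \midrule
    Wealth of a constant bet
      & second-order logarithmic estimate
      & difference of squares and AM--GM\\
    Choice of bet
      & clipped maximizer involving $T^{-1}\sum_tv_t^2$; three cases
      & $\frac12\pos{\bar v_T}$\\
    Approachability under the null
      & centering and the martingale strong law
      & Proposition~\ref{prop:opposite} again\\
    \bottomrule
  \end{tabularx}
\end{table}

\subsection{The finite-time rate transfer}

\begin{theorem}[Rate transfer; Theorem~5.1 of \citep{zhao2026}]
\label{thm:transfer}
Let $(a_T)$ and $(\ell_T)$ be nonnegative sequences such that, pathwise,
$\Reg_T\leq a_T$ and $L_T\leq\ell_T$ for all $T\geq1$.  Put
\[
  \rho_T=\frac{a_T}{T}+2B\sqrt{\frac{\log(1/\alpha)+\ell_T}{T}}.
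\]
Then, on every path and for every $T$,
\begin{equation}
  \log K_T\geq\frac{T}{4B^2}\pos{D_T-\frac{a_T}{T}}^2-\ell_T.
  \label{eq:transfer}
\end{equation}
If $D_T\geq\rho_T$, then $K_T\geq1/\alpha$ and so $\tau_\alpha\leq T$.  If
$\tau_\alpha>T$, then $D_T<\rho_T$.  Under the null,
\begin{equation}
  \Pp(D_T<\rho_T\text{ for all }T\geq1)\geq1-\alpha.
  \label{eq:uniform}
\end{equation}
\end{theorem}

\begin{proof}
The right side of \eqref{eq:wealth} is nonincreasing in both regrets, which
gives \eqref{eq:transfer}.  When $D_T\geq\rho_T$, the right side of
\eqref{eq:transfer} is at least $\log(1/\alpha)$.  This proves the first
implication, and the second is its contrapositive.  The event in
\eqref{eq:uniform} therefore contains $\{\tau_\alpha=\infty\}$, whose null
probability is at least $1-\alpha$.
\end{proof}

\subsection{Controlled experiments: one inequality for both hypotheses}

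So far, Proposition~\ref{prop:opposite} has turned a positive average into
large wealth.  Under the null, wealth stays bounded, so the same proposition
rules out a persistently positive average.

\begin{theorem}[Controlled reduction; Theorem~5.3 of \citep{zhao2026}]
\label{thm:controlled}
The following hold in the controlled game.
\begin{enumerate}[(i)]
  \item Under the null, $(K_T)$ is a nonnegative supermartingale and
        $\Pp(\tau_\alpha<\infty)\leq\alpha$.
  \item Under the null, if $\Reg_T=o(T)$ almost surely, then $D_T\to0$ almost
        surely.
  \item Under an alternative with conditional means
        $m_t=\E[r_t\mid\cF_{t-1}]$, suppose that almost surely
        \[
          \liminf_{T\to\infty}\dist(\bar m_T,S)\geq\delta>0,\qquad
          \norm{\bar r_T-\bar m_T}\to0,\qquad
          \Reg_T=o(T),\qquad L_T=o(T).
        \]
        Then, almost surely,
        $\liminf_TT^{-1}\log K_T\geq\delta^2/(4B^2)$ and
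        $\tau_\alpha<\infty$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Theorem~\ref{thm:monitor}.

For (ii), fix an integer $k\geq2$.  Letting $c\to\infty$ in \eqref{eq:ville}
shows that $\sup_TW_T(1/k)<\infty$ almost surely.  By
Proposition~\ref{prop:opposite}, $W_T(1/k)\geq e^{T/k^2}$ whenever
$\bar v_T\geq2/k$, so almost surely there are only finitely many such $T$.
Intersecting these events over $k$ gives $\limsup_T\bar v_T\leq0$ almost
surely.  Since $0\leq D_T=B\bar v_T+\Reg_T/T$ by \eqref{eq:identity}, we obtain
$D_T\to0$.

For (iii), the triangle inequality gives
$D_T\geq\dist(\bar m_T,S)-\norm{\bar r_T-\bar m_T}$, so
$\liminf_TD_T\geq\delta$.  Dividing \eqref{eq:wealth} by $T$ yields the growth
rate.  In particular $K_T\to\infty$, and every threshold is crossed.
\end{proof}

\section{Conclusion}

The Blackwell--betting theorems follow from duality, Ville's inequality, and
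one algebraic fact: if the outcomes average at least $2\lambda\geq0$, the
constant bet $\lambda$ multiplies its capital by at least
$(1-\lambda^2)^{-T}$.  Choosing $\lambda$ in hindsight gives the rejection
radius and the growth rate.  Fixing $\lambda$ in advance gives approachability
under the null.  The argument makes no use of small variance, so
variance-sensitive stopping-time bounds such as those of \citep{shekhar2024}
remain a separate matter, as they do in \citep{zhao2026}.

\section{Disclosure}

This note, including its proofs, was written by an AI system.  It has not been
independently refereed.

\appendix
\section{Classical Derivations}
\label{app:aux}

\subsection{The dual formula for distance}

By compactness, $S$ contains a point $p$ nearest to $r$.  Put $n=r-p$.  Every
$w\in\mathbb B$ satisfies $\ip{w}{r}-h_S(w)\leq\ip{w}{n}\leq\norm{n}$.  For
$s\in S$ and $0<\varepsilon\leq1$, convexity of $S$ gives
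$\norm{n-\varepsilon(s-p)}^2\geq\norm{n}^2$.  Expanding, dividing by
$\varepsilon$, and letting $\varepsilon\to0$ gives $\ip{n}{s-p}\leq0$.  Thus
$w=n/\norm{n}$, or $w=0$ if $n=0$, has $h_S(w)=\ip{w}{p}$ and attains the value
$\norm{n}$.  This proves \eqref{eq:duality}.

\subsection{Ville's inequality}

Let $\sigma=\inf\{t\geq0:M_t\geq c\}$.  The increments of $M_{\sigma\wedge t}$
are $\mathbf 1\{\sigma\geq t\}(M_t-M_{t-1})$, and they have nonpositive mean
because $\{\sigma\geq t\}\in\cF_{t-1}$.  Since $M$ is nonnegative,
$c\,\Pp(\sigma\leq T)\leq\E M_{\sigma\wedge T}\leq1$.  Letting $T\to\infty$
proves \eqref{eq:ville}.

\end{document}
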